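# The shortest excitation period for distance-based docking of UAVs by continuous controllers

Claude

*Autonomous unpublished manuscript*

*Abstract*— A UAV that senses only its displacement and its distance to a landmark can dock with the help of an excitation signal from an autonomous generator. We determine how short the period of this generator can be. The results concern discrete-time integrators in $\mathbf R^m$ with exact measurements, and all continuous controllers with a finite-dimensional memory whose initial value is not prescribed. A cyclic counter is adequate if and only if its period is at least $m+1$. A planar oscillator with arbitrary initial phase is adequate if and only if its period is at least $2\lceil m/2\rceil+1$. For even $m$, all compact generators whose orbits have period $N\ge2$ are adequate if and only if $N$ is at least $m+1$ times its largest prime-power divisor. In the positive cases, a normalized version of the scheme of Nguyen et al. docks exponentially under the velocity bound. In the negative cases, no controller in the class achieves uniform local asymptotic stability, or even a common ultimate bound on position and memory.

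## I. Introduction

Docking from a single range sensor couples estimation with control. A UAV at rest cannot tell in which direction the landmark lies, so it has to keep probing while it slows down. Nguyen, Qiu, Cao, Nguyen and Xie [1] solved this problem in discrete time by adding an autonomous excitation signal to an adaptive controller. Their signal is antiperiodic and spans $\mathbf R^m$, so its period is at least $2m$. In the plane they generate it by rotating a unit vector through $2\pi/N$ at each step, with $N\ge4$ even.

In this paper we ask how far this requirement can be relaxed when the estimator and the controller may be replaced by arbitrary continuous ones. Counting the measurements needed for trilateration does not answer the question. A controller can store readings from many periods, run oscillators of its own, and choose its probing directions from the measured distance. We show that the following limits hold nevertheless, provided that the controller must work for every initial state of the generator and for a ball of initial positions and memory values. Here $Q$ is the largest prime power dividing $N$.

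| Generator of period $N$ | Exact condition for docking |
|---|---|
| cyclic counter | $N\ge m+1$ |
| rotation of the unit circle | $N\ge2\lceil m/2\rceil+1$ |
| every compact generator ($m$ even) | $N\ge(m+1)Q$ |

In three dimensions, therefore, a counter needs four steps per cycle and an oscillator needs five. In the plane, the periods that suit every generator are those that are neither a prime power nor twice a prime power. For odd $m$, we decide the last row for all $N$ except $N=(m+1)Q$.

All the lower bounds come from one construction. We feed the controller the ranges it would measure if the landmark lay at a fictitious height outside $\mathbf R^m$. A degree argument produces periodic orbits of this modified loop, and a geometric argument shows that none of them can lie in a hyperplane.

Related work falls into three groups. The first gives sufficient conditions for particular range-based docking laws, in continuous time [2] and in the sequels to [1], such as [3], [4]. The second concerns stabilization at an unobservable point. Coron [5] showed that $\dot x=u$, $y=x^2$ cannot be stabilized by continuous stationary dynamic output feedback, although time-varying feedback succeeds. Brivadis, Gauthier, Sacchelli and Serres [6] extended the obstruction to linear plants with singular drift and a radially symmetric output. These are the closest lower bounds known to us, and they are the continuous-time counterparts of $N=1$. The third group supplies our topological tools: the mod $p$ theorem for the degree [7], [8], the K-theory Euler class for cyclic $p$-groups [9], [10], and equivariant maps of degree zero [11], [12]. Prime powers and their doubles also appear in [12], for a different problem about symmetric groups.

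Section II defines the class of controllers. Sections III and IV present and analyze the scheme that attains the bounds. Section V proves the lower bounds and the exact thresholds, and Section VI concludes.

Notations: $\|v\|$ is the Euclidean norm and $v'$ the transpose. The Brouwer degree of $F$ on a bounded open set $\Omega$, at the value $0$, is $\deg(F,\Omega)$. We put $\bar m=\lceil m/2\rceil$ and identify $\mathbf C$ with $\mathbf R^2$.

## II. Problem Formulation

Let $q_k\in\mathbf R^m$ be the position of the UAV relative to a fixed landmark. As in [1],

$$q_{k+1}=q_k+\phi_k,\qquad d_k=\|q_k\|,\tag{1}$$

where the displacement $\phi_k$ and the distance $d_k$ are known exactly. With sampling period $T$ and maximum speed $U$, the velocity bound is $\|\phi_k\|\le TU$.

A *generator* is a nonempty compact metric space $\mathcal R$ with a continuous map $\Pi:\mathcal R\to\mathcal R$. It *has period* $N$ if every point has least period $N$. A *controller* consists of a memory $\xi_k\in\mathbf R^n$, with $n$ arbitrary, and continuous maps $H,G$ defined for all values of their arguments:

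$$\rho_{k+1}=\Pi(\rho_k),\qquad \phi_k=H(\rho_k,\xi_k,d_k),\qquad \xi_{k+1}=G(\rho_k,\xi_k,d_k,d_{k+1}).\tag{2}$$

Odometry is available to $G$, because $\phi_k$ is a function of its arguments. The scheme of [1], with a continuous shaping function $f$, has this form with $\xi=\hat q$. We write $x_k=(q_k,\xi_k)$.

**Definition II.1.** A generator is *adequate* if, for all $T,U>0$, there are a controller obeying the velocity bound and a number $\gamma\in(0,1)$ with the following property. For every $r>0$ there is $c$ such that $\|x_k\|\le c\gamma^k\|x_0\|$ whenever $\|x_0\|\le r$, $\rho_0\in\mathcal R$ and $k\ge0$.

**Definition II.2.** A controller *contracts a ball* if there are $r>0$ and $k_0$ such that

$$\|x_0\|\le r\ \Longrightarrow\ \|x_k\|<r\quad\text{for all }k\ge k_0,\ \rho_0\in\mathcal R.\tag{3}$$

A generator is *obstructed* if no controller contracts a ball, even without the velocity bound.

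Uniform local asymptotic stability of $x=0$ implies (3) for small $r$. The next lemma shows that global convergence implies it too, with no stability assumption.

**Lemma II.1.** *If there is $M$ such that every solution satisfies $\limsup_k\|x_k\|\le M$, then the controller contracts a ball.*

*Proof.* Let $\Psi$ be the closed-loop map on $\mathcal R\times\mathbf R^{m+n}$, and let $O=\mathcal R\times\{\|x\|<M+1\}$. The open sets $\Psi^{-k}(O)$, $k\ge1$, cover the state space. Hence for each compact set $\mathcal K$ there is $k(\mathcal K)$ such that every solution from $\mathcal K$ visits $O$ at a time in $[1,k(\mathcal K)]$.

It follows that solutions from $\bar O$ never leave the compact set $\bigcup_{k\le k(\bar O)}\Psi^k(\bar O)$. Choose $r$ so that $\|x\|<r$ on this set. Then (3) holds with $k_0=k(\mathcal R\times\{\|x\|\le r\})$. ∎

**Remark II.1.** A state that needs a prescribed initial value, such as a counter, belongs to the generator. The memory $\xi$ is the part that recovers from a wrong initial value, as $\hat q$ does in [1]. An obstruction excludes guarantees for all initial states, but not guarantees for almost all of them.

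**Remark II.2.** Velocities, actuator states and other Euclidean states of a continuous, translation-invariant vehicle model can be included in $\xi$. The obstructions below therefore apply to such vehicles as well.

## III. A Normalized Scheme of Localization and Navigation

The scheme that attains the bounds differs from [1] in two respects. The estimator gain is normalized, which is a standard device in adaptive control, and the excitation need not be antiperiodic.

### A. Adaptive estimator

Expanding $d_{k+1}^2$ gives the regression $\frac12(d_{k+1}^2-d_k^2-\|\phi_k\|^2)=\phi_k'q_k$ used in [1]. We set

$$\begin{aligned}
\epsilon_k&=\tfrac12(d_{k+1}^2-d_k^2-\|\phi_k\|^2)-\phi_k'\hat q_k,\\
\mu_k&=\|\phi_k\|^2+\min\{d_k+d_{k+1},TU\}^2,\\
\hat q_{k+1}&=\hat q_k+\phi_k+\phi_k\epsilon_k/\mu_k .
\end{aligned}\tag{4}$$

A quotient by $\mu_k$ is read as zero when $\mu_k=0$.

### B. Bounded controller

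For gains $0<C<\beta<1/T$, let

$$u_k=-\beta\hat q_k+Cd_k\sigma_k,\qquad \phi_k=Ts_ku_k,\qquad s_k=\frac{U}{\max\{U,\|u_k\|\}}.\tag{5}$$

Here $\sigma_k=\Sigma(\rho_k)$ satisfies the following assumption.

**Assumption III.1.** The map $\Sigma:\mathcal R\to\mathbf R^m$ is continuous and $\|\Sigma\|\le1$. For every $\rho_0\in\mathcal R$ and every $v\ne0$, there is $k\ge0$ with $v'\sigma_k>0$.

**Remark III.1.** The scheme belongs to the class (2). Continuity is in question only where $\mu_k=0$, that is, where $\eta=\|\hat q_k\|+d_k+d_{k+1}$ vanishes. For small $\eta$ we have $\|\phi_k\|=O(\eta)$ and $|\epsilon_k|=O(\eta^2)$. Also $\beta T\|\hat q_k\|\le\|\phi_k\|+CTd_k$, so $\mu_k$ is at least a constant multiple of $\eta^2$. The correction term in (4) is therefore $O(\eta)$.

## IV. Convergence Analysis

We first show that a norm of the state never increases. Convergence then follows from an invariance argument modeled on [1], and the exponential rate follows from homogeneity.

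### A. Stability

Let $\tilde q=\hat q-q$ and $\kappa=\beta/(\beta-C)>1$. Then $V(x)=\max\{\|q\|,\kappa\|\tilde q\|\}$ is a norm of $x=(q,\hat q)$.

**Proposition IV.1.** *Under (4) and (5), both $\|\tilde q_k\|$ and $V(x_k)$ are nonincreasing.*

*Proof.* Since $\epsilon_k=-\phi_k'\tilde q_k$ and $\|\phi_k\|^2\le\mu_k$,

$$\tilde q_{k+1}=\tilde q_k+\phi_k\epsilon_k/\mu_k,\qquad \|\tilde q_{k+1}\|^2\le\|\tilde q_k\|^2-\epsilon_k^2/\mu_k.\tag{6}$$

Moreover, $q_{k+1}=(1-Ts_k\beta)q_k+Ts_k(Cd_k\sigma_k-\beta\tilde q_k)$. With $\theta_k=Ts_k(\beta-C)\in(0,1)$, the triangle inequality gives

$$d_{k+1}\le(1-\theta_k)d_k+\theta_k\kappa\|\tilde q_k\|.\tag{7}$$

The claim follows from (6) and (7). ∎

### B. Convergence

**Theorem IV.1.** *A generator that carries a signal satisfying Assumption III.1 is adequate, by means of the scheme (4), (5).*

*Proof.* Every solution is bounded. Its $\omega$-limit set is thus nonempty and forward invariant, and $\|\tilde q\|$ is constant on it. Suppose that this constant is positive, and consider a solution inside the limit set.

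By (6), $\tilde q_k\equiv v\neq0$ and $v'\phi_k\equiv0$. Hence $v'\hat q_k$ equals a constant $a$, and (5) gives

$$\beta a=Cd_k\,v'\sigma_k\quad\text{for all }k.$$

Assumption III.1, applied to $v$ and $-v$, shows that $v'\sigma_k$ takes both signs. Therefore $a=0$, and $d_k=0$ at some time $k$. At that time $\hat q_k=v$, so $a=\|v\|^2>0$, a contradiction.

Thus $\tilde q_k\to0$ along every solution. Since $\theta_k$ is bounded away from zero along a bounded solution, (7) gives $d_k\to0$.

For the rate, let $V_*=\min\{U/(3\beta),TU/2\}$. The sets $\{(\rho_0,x_0):V(x_k)<V_*/2\}$ are open, increase with $k$, and cover the state space. Every compact set of initial states therefore enters $\{V<V_*/2\}$ in a uniform time. Let $k_1$ be this time for $\mathcal R\times\{V\le V_*\}$.

On the invariant set $\{V\le V_*\}$ we have $\|u_k\|\le U$ and $d_k+d_{k+1}\le TU$. There the closed loop is positively homogeneous of degree one in $x$. By scaling, $V(x_{k+k_1})\le V(x_k)/2$ on this set. Definition II.1 follows with $\gamma=2^{-1/k_1}$. ∎

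**Remark IV.1.** The constant gain $0<\Gamma<\alpha I$ of [1] does not give this rate. Suppose that $\alpha(TU)^2<1$, as in the experiments of [1], and that $\hat q_0\ne q_0$. The error equation of [1] gives

$$\|\tilde q_k\|\ge\|\tilde q_0\|\prod_{j<k}(1-\alpha\|\phi_j\|^2).$$

Docking forces $\phi_k\to0$, hence $\hat q_k\to0$ and $\tilde q_k\to0$. Consequently $\sum\|\phi_k\|^2=\infty$. The path then has infinite length, and $\sum d_k^2=\infty$ because $\|\phi_k\|\le d_k+d_{k+1}$.

## V. Lower Bounds and Exact Thresholds

### A. Periodic orbits at a fictitious height

Fix a controller satisfying (3) and an integer $N\ge1$. Let $\rho\in\mathcal R$ satisfy $\Pi^N\rho=\rho$, and write $\rho_j=\Pi^j\rho$ with indices modulo $N$. A candidate periodic orbit is a tuple $X=(x_0,\dots,x_{N-1})$ in $E=(\mathbf R^{m+n})^N$, where $x_j=(q_j,\xi_j)$. Put

$$|X|=\max_j\|x_j\|,\qquad \Omega=\{X:|X|<r\}.$$

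For $X\in\bar\Omega$, define a height and the corresponding ranges by

$$h=\sqrt{r^2-|X|^2},\qquad \delta_j=\sqrt{\|q_j\|^2+h^2}.$$

Define $F_\rho:\bar\Omega\to E$ by

$$F_\rho(X)_{j+1}=\begin{bmatrix}q_{j+1}-q_j-H(\rho_j,\xi_j,\delta_j)\\ \xi_{j+1}-G(\rho_j,\xi_j,\delta_j,\delta_{j+1})\end{bmatrix}.\tag{8}$$

A zero of $F_\rho$ is a periodic orbit of the loop when the landmark is at height $h$ outside $\mathbf R^m$. The map is jointly continuous in $(\rho,X)$. With the cyclic shift $(\tau X)_j=x_{j+1}$, it satisfies

$$F_{\Pi\rho}(\tau X)=\tau F_\rho(X).\tag{9}$$

We use the mod $p$ theorem [7], [8] in the following form. Let $\Theta:E\to E$ be continuous and let $p$ be prime. Suppose that $\Theta^p$ has no fixed point on $\partial\Omega$, and that $\Theta$ maps the fixed points of $\Theta^p$ in $\Omega$ into $\Omega$. Then

$$\deg(I-\Theta^p,\Omega)\equiv\deg(I-\Theta,\Omega)\pmod p.$$

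**Proposition V.1** (Degree one). *The map $F_\rho$ has no zero on $\partial\Omega$, and $\deg(F_\rho,\Omega)=1$.*

*Proof.* Let $\Theta(X)_{j+1}$ be the state reached by one step of the true closed loop from $(\rho_j,x_j)$. Each component of $\Theta^k(X)$ is then the state of a true solution after $k$ steps. By (3), $\Theta^k(\bar\Omega)\subset\Omega$ for all $k\ge k_0$. In particular, $\Theta$ has no periodic point on $\partial\Omega$.

Let $p\ge k_0$ be prime. Since $\Omega$ is convex, $\deg(I-\Theta^p,\Omega)=1$. If $X=\Theta^pX\in\Omega$, then $\Theta X=\Theta^{p+1}X\in\Omega$. Hence $\deg(I-\Theta,\Omega)\equiv1$ modulo every large prime, so this degree is $1$.

On $\partial\Omega$ we have $h=0$. There $F_\rho$ and $I-\Theta$ have the same position components. Wherever all these components vanish, $q_{j+1}$ is the true successor of $q_j$, so the memory components agree as well. The straight-line homotopy between the two maps therefore has no zero on $\partial\Omega$. ∎

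**Proposition V.2** (No flat orbit). *If $F_\rho(X)=0$, then $q_0,\dots,q_{N-1}$ lie in no affine hyperplane of $\mathbf R^m$.*

*Proof.* Suppose that $v'q_j=a$ for all $j$, where $\|v\|=1$. Translate the whole orbit by setting

$$\bar q_j=q_j+\big(\sqrt{a^2+h^2}-a\big)v .$$

The displacements are unchanged, and $\|\bar q_j\|^2=\|q_j\|^2+h^2=\delta_j^2$. By (8), $\bar x_j=(\bar q_j,\xi_j)$ is a periodic solution of the true closed loop. It satisfies

$$\max_j\|\bar x_j\|^2=|X|^2+h^2=r^2.$$

This solution stays in the closed ball of radius $r$ and returns to its boundary infinitely often, contrary to (3). ∎

### B. Counters and single oscillators

**Theorem V.1.** *Every generator with a periodic point of period at most $m$ is obstructed. The counter $\rho\mapsto\rho+1$ on $\mathbf Z/N\mathbf Z$ is adequate if $N\ge m+1$, and obstructed otherwise.*

*Proof.* Let $\Pi^N\rho=\rho$ with $N\le m$, and suppose that a controller satisfies (3). By Proposition V.1, $F_\rho$ has a zero. Any $m$ points of $\mathbf R^m$ lie in an affine hyperplane, so this contradicts Proposition V.2.

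For $N\ge m+1$, let $\Sigma$ send $m+1$ states of the counter to the vertices of a regular simplex inscribed in the unit sphere, and the other states to $0$. The vertices span $\mathbf R^m$ and sum to zero. Assumption III.1 thus holds, and Theorem IV.1 applies. ∎

For oscillators, Assumption III.1 is checked by the following fact.

**Lemma V.1.** *Let $0,\pm\omega_1,\dots,\pm\omega_J$ be distinct modulo $2\pi$, and let $a_1,\dots,a_J\in\mathbf C$ not all vanish. Then $y_k=\operatorname{Re}\sum_\nu a_\nu e^{ik\omega_\nu}$ is positive for some $k\ge0$.*

*Proof.* The time average of $y_k$ is zero, and that of $y_k^2$ is $\frac12\sum|a_\nu|^2>0$. If $y_k\le0$ for all $k$, then $y_k^2\le-y_k\sum|a_\nu|$, and averaging gives a contradiction. ∎

**Theorem V.2.** *Let $\Pi\rho=e^{i\omega}\rho$ on the unit circle, and let $N\in\{1,2,\dots,\infty\}$ be the order of $e^{i\omega}$. This generator is adequate if $N\ge2\bar m+1$, and obstructed otherwise.*

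*Proof.* There are three cases.

**Case 1**: $N\ge2\bar m+1$. Let $\Sigma(\rho)$ consist of the first $m$ real coordinates of $(\rho,\rho^2,\dots,\rho^{\bar m})/\sqrt{\bar m}$. The angles $\nu\omega$, $|\nu|\le\bar m$, are distinct modulo $2\pi$. Lemma V.1 applies to $v'\sigma_k$ for every $v\ne0$, and Theorem IV.1 gives adequacy.

**Case 2**: $N\le m$. The generator is obstructed by Theorem V.1.

**Case 3**: $m$ is odd and $N=m+1$. Suppose that a controller satisfies (3), and define

$$\Delta(X)=\det\begin{bmatrix}1&\cdots&1\\ q_0&\cdots&q_m\end{bmatrix},\qquad \Omega^\pm=\{X\in\Omega:\pm\Delta(X)>0\}.$$

By Propositions V.1 and V.2, no $F_\rho$ vanishes on $\partial\Omega$ or where $\Delta=0$. Hence the integers $n_\pm(\rho)=\deg(F_\rho,\Omega^\pm)$ are defined, and $n_+(\rho)+n_-(\rho)=1$. They do not depend on $\rho$, by homotopy invariance along the circle.

A cyclic permutation of $m+1$ columns is odd, so $\tau$ exchanges $\Omega^+$ and $\Omega^-$. The degree is invariant under linear conjugation, so (9) gives $n_+(\Pi\rho)=n_-(\rho)$. Thus $2n_+=1$, which is impossible. ∎

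**Remark V.1.** Take $m=3$ and $\omega=\pi/2$. Each single orbit of the oscillator is a counter of period four, so each initial phase admits a docking controller. Case 3 shows that no controller can serve all phases continuously, however large its memory.

### C. Arbitrary generators of a given period

Let $N\ge2$, and write $N=bQ$, where $Q$ is the largest prime power dividing $N$. Let $p$ be the prime dividing $Q$. We show first that a long period does not suffice when $b$ is small.

We use three standard facts about equivariant K-theory [13], [14]. Let the cyclic group $P$ of order $Q$ act on the unit sphere $S^{2\ell-1}\subset\mathbf C^\ell$ through multiplication by $\zeta=e^{2\pi i/Q}$. Let $M$ and $W$ be complex representations of $P$, and let $\lambda_M$ denote the Thom class.

1. Let $f:Z\to M$ be an equivariant map from a compact $P$-space, nonzero on a closed invariant subset $Z'$. It defines a class $f^*\lambda_M\in K_P(Z,Z')$. This class is unchanged by homotopies through such maps, and it vanishes if $f$ has no zero. Moreover, $(f,0)^*\lambda_{M\oplus W}=\chi_W\,f^*\lambda_M$, where $\chi_W=\sum_j(-1)^j\Lambda^jW$.
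2. Let $D\subset M$ be an invariant compact convex neighborhood of $0$. Then $K_P(S^{2\ell-1}\times D,S^{2\ell-1}\times\partial D)$ is a free module over $K_P(S^{2\ell-1})$, generated by the class $\lambda$ of the projection to $D$. If $f^*\lambda_M=u\lambda$, the virtual rank of $u$ is the degree of $f(\rho,\cdot)$.
3. We have $K_P(S^{2\ell-1})=\mathbf Z[t]/(t^Q-1,(1-t)^\ell)$. Here $t$ is the standard character, and the virtual rank is evaluation at $t=1$.

**Proposition V.3.** *Let $b\le m$ and $\ell\ge mN\log_2N$. Then the bank of identical oscillators $\Pi\rho=e^{2\pi i/N}\rho$ on $\mathcal R=S^{2\ell-1}$ is obstructed.*

*Proof.* Suppose that a controller satisfies (3). Let the generator of $P$ act on $\mathcal R$ by $\Pi^b=\zeta$ and on $E$ by $\tau^b$. By (9), $F$ is equivariant.

Define $L(X)=(q_{j+b}-q_j)_j$. This equivariant map takes values in the image $W$ of $\tau^b-I$ on $(\mathbf C^m)^N$. The representation $W$ contains each nontrivial character of $P$ exactly $mb$ times and has no trivial summand. Hence

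$$\chi_W=\prod_{j=1}^{Q-1}(1-t^j)^{mb}.$$

If $L(X)=0$, the points $q_j$ take at most $b\le m$ values. By Proposition V.2, $F$ and $L$ therefore have no common zero.

Complexify by setting $M=E\oplus iE$, $D=\bar\Omega+i\bar\Omega$, and $f(\rho,X+iY)=F_\rho(X)+iY$. By Proposition V.1, $f$ is nonzero on $\mathcal R\times\partial D$ and each $f(\rho,\cdot)$ has degree one. Thus $f^*\lambda_M=u\lambda$, where $u-1$ is a multiple of the nilpotent element $1-t$. In particular, $u$ is a unit.

The map $(f,L)$ has no zero. It is joined to $(f,0)$ by the maps $(f,sL)$, $0\le s\le1$, which are nonzero on $\mathcal R\times\partial D$. Consequently $\chi_Wu\lambda=0$, and so $\chi_W=0$ in $K_P(\mathcal R)$.

Substitute $t=\zeta$. Since $\prod_{j=1}^{Q-1}(1-\zeta^j)=Q$, we find that $(1-\zeta)^\ell$ divides $Q^{mb}$ in $\mathbf Z[\zeta]$. The field $\mathbf Q(\zeta)$ has degree less than $Q$, and $1-\zeta$ has norm $p$. Taking norms gives

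$$2^\ell\le p^\ell<Q^{mbQ}\le N^{mN},$$

contrary to the choice of $\ell$. ∎

For the converse we use equivariant maps of degree zero. Their construction goes back to Conner and Floyd [11]. The extension step is Lemma 1.3 of [12], whose short proof we include.

**Proposition V.4.** *If $b\ge2\bar m+1$, then every generator of period $N$ is adequate.*

*Proof.* For $1\le j\le\bar m$, let $I_j=\{(j-1)Q+1,\dots,jQ\}$. These blocks are disjoint and lie in $(0,N/2)$. Fix $j$, and let $A=\operatorname{diag}(e^{2\pi i\nu/N})_{\nu\in I_j}$ act on the unit sphere $S\subset\mathbf C^Q$.

**Step 1**: *There is a map $g:S\to S$ of degree zero that commutes with $A$.* Write $N$ as a product of powers of distinct primes. For $\nu\in I_j$, let $N_\nu$ be the product of those factors that divide $\nu$. Choose a positive integer $c_\nu$ with

$$c_\nu\equiv0\pmod{N_\nu},\qquad c_\nu\equiv1\pmod{N/N_\nu}.$$

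Then $\nu c_\nu\equiv\nu\pmod N$. Hence the map $z\mapsto(z_\nu^{c_\nu})_\nu$, normalized to unit length, commutes with $A$. Its degree is $\prod_\nu c_\nu$. Each prime-power factor of $N$ is at most $Q$, so it divides some member of $I_j$. The degree is therefore a multiple of $N$.

Since $I_j$ contains two consecutive integers, a point with no zero coordinate has $N$ distinct images under the powers of $A$. Take a small disk around it whose $N$ images are disjoint. By altering the map inside this disk, we can change its degree by any prescribed integer. Copy the alteration equivariantly to the other disks. As $A$ preserves orientation, the total change is $N$ times that integer, so we can reach degree zero. By Hopf's theorem, the resulting map $g$ extends to a continuous map $\bar g$ from the closed unit ball to $S$.

**Step 2**: *There is a continuous $w:\mathcal R\to S$ with $w\circ\Pi=Aw$.* Cover $\mathcal R$ by finitely many closed sets $Z$ for which $Z,\Pi Z,\dots,\Pi^{N-1}Z$ are disjoint. We add these sets one at a time.

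Suppose that an equivariant $w$ is given on a closed invariant set $Y$, initially empty. By Tietze's theorem, extend $w|_{Y\cap Z}$ to a map $\bar w$ from $Z$ to the closed unit ball. Define a new map to be $g\circ w$ on $Y$, and $A^k\bar g(\bar w(\rho))$ at $\Pi^k\rho$ for $\rho\in Z$. The definitions agree on overlaps because $g$ commutes with $A$. The new map is continuous and equivariant on $Y\cup\bigcup_k\Pi^kZ$, which completes the induction.

**Step 3**: *The signal.* Carry out Steps 1 and 2 for every block, and denote the coordinates obtained by $w_\nu$, $\nu\in I_j$. Let $\Sigma$ consist of the first $m$ real coordinates of $\big(\sum_{\nu\in I_j}w_\nu\big)_{j\le\bar m}$, divided by $\sqrt{\bar mQ}$. Regard a nonzero $v\in\mathbf R^m$ as a vector in $\mathbf C^{\bar m}$, appending a zero if $m$ is odd. Then

$$\sqrt{\bar mQ}\;v'\sigma_k=\operatorname{Re}\sum_j\sum_{\nu\in I_j}\overline{v_j}\,w_\nu(\rho_0)\,e^{2\pi i\nu k/N}.$$

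Each block $(w_\nu)_{\nu\in I_j}$ is a unit vector, so some coefficient is nonzero. Lemma V.1 gives Assumption III.1, and Theorem IV.1 applies. ∎

**Theorem V.3.** *Let $Q$ be the largest prime power dividing $N\ge2$. If $N\le mQ$, some generator of period $N$ is obstructed. If $N\ge(2\bar m+1)Q$, every generator of period $N$ is adequate. In particular, for even $m$, all generators of period $N$ are adequate if and only if $N\ge(m+1)Q$.*

*Proof.* Combine Propositions V.3 and V.4. For even $m$ we have $2\bar m+1=m+1$, and the two cases cover all values of the integer $N/Q$. ∎

**Remark V.2.** In the plane, the shortest period that suits every generator is $12$. The period $36$ used in the flights of [1] also has this property. No prime period has it, however large.

## VI. Conclusion and Future Works

For continuous controllers whose finite-dimensional memory is not initialized, the excitation period of at least $2m$ in [1] can be reduced to $m+1$ and no further. A single oscillator with free phase needs exactly $2\lceil m/2\rceil+1$ steps per cycle. In even dimensions, the periods that suit all generators are determined by their largest prime-power divisor. In every positive case, a normalized estimator gives exponential docking under the velocity bound.

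For odd $m$, Theorem V.3 leaves the case $N=(m+1)Q$ undecided. It also remains to determine whether some generator that carries no signal satisfying Assumption III.1 can be made adequate by a larger memory.
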